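# On the signs and size of the inverse covariance matrix for unbalanced crossed designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how unbalanced a crossed design can be before the inverse of its covariance matrix $\mathbf V$ stops behaving as it does under balance. Let $\kappa$ be the ratio of the largest to the smallest cell size. With two factors, the generalized least squares estimator of the mean is guaranteed to be a weighted average of the data if and only if $\kappa\le2$. Between cells, $\mathbf V^{-1}$ is guaranteed to keep its balanced sign pattern if and only if $\kappa\le\sqrt2$. For any $\kappa$, the absolute weights of the estimator sum to at most $\kappa^{1/3}$, however large the table. This bound is sharp within a factor of four, and the same cube-root law governs the absolute row sums of $\mathbf V^{-1}$. We also find the exact positivity threshold for every hierarchical factorial model, and show that the cube root becomes a square root with three or more crossed factors.

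## 1. Introduction

Crossed random effects arise when subjects answer items, judges score candidates or customers rate products. Estimation and prediction in such models pass the data through $\mathbf V^{-1}$, the inverse covariance matrix of the response. The simplest instance is the generalized least squares (GLS) estimator of a common mean,
$$\hat\mu=\mathbf 1^\top\mathbf V^{-1}\mathbf y\,/\,\mathbf 1^\top\mathbf V^{-1}\mathbf 1 .$$
For a balanced design this is the sample mean. For an unbalanced crossed design some of its weights can be negative, so that $\hat\mu$ can lie outside the range of the data.

Work on $\mathbf V^{-1}$ has concentrated on formulas. The balanced inverse is explicit [1], and the unbalanced problem was posed by Searle and Rudan [2]. Lyu, Sisson and Welsh [3] recently gave an entrywise approximation for large tables and a series expansion for *mildly unbalanced* designs. These are the designs with
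$$\Delta=(m_U-m_L)/m_U<1/2,$$
where $m_L$ and $m_U$ are the smallest and largest cell sizes. The condition is there to make their series converge. We ask whether anything happens to $\mathbf V^{-1}$ itself at $\Delta=1/2$, and how far it can depart from balanced behaviour beyond that point.

Related questions occur in other fields. Least squares adjustment of a table to given margins [4] is known to produce negative weights [5]. Weighted least squares projections are bounded uniformly in the weights [6], but by a constant that depends on the table. Two-way layouts correspond to electrical networks [7], and the total absolute current in a network has been bounded by cutting it at levels of the potential [8, 9]. The sharper of these bounds, [9, Theorem 3.1], gives $O\{\kappa\log(\kappa gh)\}$ on a complete $g\times h$ bipartite graph with conductances in $[1,\kappa]$. We obtain the exact order, $\kappa^{1/3}$. The sharp bounds of [10] for diagonally dominant systems control potentials, and converting potentials to currents term by term also costs a factor $\kappa$. We know of no earlier statement of the thresholds or exponents found here.

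Our main setting is the two-way model with interaction,
$$y_{ijk}=\mu+\alpha_i+\beta_j+\gamma_{ij}+e_{ijk},\qquad i\le g,\quad j\le h,\quad k\le m_{ij}, \tag{1}$$
with $g,h\ge2$ and all $m_{ij}\ge1$. The random terms are uncorrelated, with mean zero and variances $\sigma_\alpha^2,\sigma_\beta^2,\sigma_\gamma^2\ge0$ and $\sigma_e^2>0$. We write $\kappa=m_U/m_L$, so $\Delta=1-1/\kappa$.

Section 2 reduces the problem to the cell means. Section 3 states the results, Section 4 gives exact examples and Section 5 discusses what remains open. All proofs are in the appendices.

## 2. Preliminaries

### 2.1. Averaging operators

Consider $d\ge2$ factors with $g_1,\dots,g_d\ge2$ levels, giving $G=\prod_i g_i$ cells $x=(x_1,\dots,x_d)$. For $S\subseteq\{1,\dots,d\}$, let $\mathbf E_S$ average a function of the cells over the factors outside $S$. These matrices are symmetric, entrywise nonnegative and linearly independent, and $\mathbf E_S\mathbf E_T=\mathbf E_{S\cap T}$.

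For a nonempty family $\mathcal F$ of subsets, define integers $a_{\mathcal F}(T)$ and $N(\mathcal F)$ by
$$\mathbf P_{\mathcal F}=\mathbf I-\prod_{S\in\mathcal F}(\mathbf I-\mathbf E_S)=\sum_T a_{\mathcal F}(T)\,\mathbf E_T,\qquad N(\mathcal F)=\sum_T\max\{a_{\mathcal F}(T),0\}. \tag{2}$$
Thus $\mathbf P_{\mathcal F}$ is the balanced analysis of variance projection for the terms in $\mathcal F$. Its coefficients sum to one, and $a_{\mathcal F}(T)=0$ unless $T$ is an intersection of members of $\mathcal F$. For two main effects, (2) reads "row mean plus column mean minus grand mean", and $N(\mathcal F)=2$.

### 2.2. Notation

A *factorial model* is specified by a family $\mathcal S$ of proper subsets of $\{1,\dots,d\}$ that contains $\emptyset$ and is closed under intersection. This includes all hierarchical models. Each nonempty $S\in\mathcal S$ contributes uncorrelated random effects, indexed by $x_S=(x_i)_{i\in S}$, with variance $\sigma_S^2\ge0$. We set $\sigma_\emptyset^2=0$. As in (1), there are also cell effects with variance $\sigma_\gamma^2$, errors with variance $\sigma_e^2$, and $m_x\ge1$ observations in cell $x$. Model (1) has $\mathcal S=\{\emptyset,\{1\},\{2\}\}$.

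Products of functions on the cells are pointwise. We write $\langle v\rangle=G^{-1}\sum_xv_x$ and $\|v\|_p=\langle|v|^p\rangle^{1/p}$ for $p=1,2$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

### 2.3. Matrix form

The vector $\bar y$ of cell means has covariance matrix
$$\boldsymbol\Sigma=\operatorname{diag}(r_x)+\sum_{S\in\mathcal S}\lambda_S\mathbf E_S,\qquad r_x=\sigma_\gamma^2+\frac{\sigma_e^2}{m_x},\qquad \lambda_S=\sigma_S^2\prod_{i\notin S}g_i. \tag{3}$$
Let $\mathbf Z$ be the observation-by-cell incidence matrix and $\mathbf M=\mathbf Z^\top\mathbf Z=\operatorname{diag}(m_x)$. Then $\mathbf V=\sigma_e^2(\mathbf I-\mathbf Z\mathbf M^{-1}\mathbf Z^\top)+\mathbf Z\boldsymbol\Sigma\mathbf Z^\top$, and multiplication verifies that
$$\mathbf V^{-1}=\sigma_e^{-2}(\mathbf I-\mathbf Z\mathbf M^{-1}\mathbf Z^\top)+\mathbf Z\mathbf M^{-1}\boldsymbol\Sigma^{-1}\mathbf M^{-1}\mathbf Z^\top. \tag{4}$$
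Hence $\hat\mu=\langle c\,\bar y\rangle$, where $c$ and $\nu>0$ are determined by
$$rc+\sum_S\lambda_S\mathbf E_Sc=\nu\mathbf 1,\qquad\langle c\rangle=1. \tag{5}$$
Each observation in cell $x$ has weight $c_x/(Gm_x)$, so the sum of the absolute weights is
$$\Lambda=\|c\|_1\ge1 .$$
For data in $[0,1]$, the furthest that $\hat\mu$ can fall outside $[0,1]$ is $(\Lambda-1)/2$.

Scaling all variance components by one constant changes neither $c$ nor $\sigma_e^2\mathbf V^{-1}$. We therefore take $\max_xr_x=1$, so that
$$1-\Delta\le r_x\le1,\qquad 1\le w_x\le\kappa,\qquad\text{where }w_x=1/r_x .$$
Our arguments about $\boldsymbol\Sigma$ apply to any real $r$ in this range. In a *two-size design*, $\sigma_\gamma^2=0$ and each cell is either *large* ($m_x=m_U$, $w_x=\kappa$) or *small* ($m_x=m_L$, $w_x=1$).

For model (1) with $\sigma_\alpha^2,\sigma_\beta^2>0$, we use a version of the classical electrical analogy [7]. Take a vertex for each row, a vertex for each column and one further vertex, the hub. Join row $i$ to column $j$ with conductance $w_{ij}$. Join the hub to each row with conductance $\tau=\sigma_\alpha^{-2}$ and to each column with conductance $\tau'=\sigma_\beta^{-2}$.

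Send a unit current from column 1 to row 1. Let $\phi_i$ and $\psi_j$ be the row and column potentials relative to the hub, and put $f_{ij}=w_{ij}(\phi_i-\psi_j)$. Kirchhoff's equations are
$$\sum_jf_{ij}+\tau\phi_i=-1_{\{i=1\}},\qquad \tau'\psi_j-\sum_if_{ij}=1_{\{j=1\}},\qquad \tau\sum_i\phi_i+\tau'\sum_j\psi_j=0. \tag{6}$$

**Lemma 1.** *In this network:*

(a) $(\boldsymbol\Sigma^{-1})_{ij,11}=w_{11}(1_{\{i=j=1\}}+f_{ij})$.

(b) *We have $\phi_1<\psi_1$, and every other potential, including that of the hub, lies strictly between them.*

(c) *For every real $t$, the sum of $|f_{ij}|$ over the cells with $\min(\phi_i,\psi_j)\le t\le\max(\phi_i,\psi_j)$ is at most $2$.*

## 3. Signs and Size of the Inverse

### 3.1. Mildly unbalanced designs

The first result shows that $\Delta=1/2$ is a true boundary for the two-way model. It is proved in Appendix A.1.

**Theorem 1.** *In model (1), if $\Delta\le1/2$, then $c_{ij}>0$ and $c_{ij}\ge1-2\Delta$ in every cell, for all $g,h$ and all variance components. Conversely, for any integers $m_U>2m_L$, there are a design with cell sizes $m_L$ and $m_U$, and positive variance components, for which some $c_{ij}<0$.*

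The signs of the individual entries of $\mathbf V^{-1}$ are opposite to those of the partial correlations between observations. They can change earlier.

**Theorem 2.** *In model (1), suppose $\sigma_\alpha^2,\sigma_\beta^2>0$, and consider the entry of $\mathbf V^{-1}$ for two observations in different cells.*

(a) *If the cells share a row or a column, the entry is negative, whatever the cell sizes.*

(b) *If they share neither and $\kappa\le\sqrt2$, the entry is positive.*

(c) *For any integers $m_U>\sqrt2\,m_L$, there is a design with cell sizes $m_L$ and $m_U$ in which an entry of the second kind is negative.*

The proof is in Appendix A.2. Three remarks apply to these results.

1. The sufficient conditions do not involve the values of the variance components, so they remain valid when estimates in the parameter space are plugged in.
2. The proofs use only $\max r/\min r$, which is at most $1+\sigma_e^2/(m_L\sigma_\gamma^2)$. Thus all weights are positive, however unbalanced the design, if $m_L\sigma_\gamma^2\ge\sigma_e^2$.
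3. The modified covariance matrix of [3] gives $c\equiv1$, and the block-diagonal approximation there gives $c\propto w$. Both are positive for every design, so neither detects the transition.

### 3.2. Severely unbalanced designs

Summing the entrywise remainder in [3] along a row of $\mathbf V^{-1}$ gives a bound that diverges with $g$ and $h$. A Kantorovich-type inequality (Lemma 2) gives $\Lambda\le(\kappa+1)/(2\sqrt\kappa)$. The true growth is slower than either.

**Theorem 3.** *Fix integers $m_L\le m_U$. In model (1), take suprema over all $g,h$, all designs with cell sizes in $[m_L,m_U]$ and all variance components. Then*
$$\tfrac14\kappa^{1/3}\le\sup\Lambda\le\kappa^{1/3},\qquad \tfrac18\kappa^{1/3}\le\sup\sigma_e^2\|\mathbf V^{-1}\|_\infty\le18\,\kappa^{1/3}.$$

Consequently, if each observation's mean is misspecified by at most $\varepsilon$, the bias of $\hat\mu$ is at most $\kappa^{1/3}\varepsilon$. The second bound controls the predicted errors $\sigma_e^2\mathbf V^{-1}(\mathbf y-\mu\mathbf 1)$ in the maximum norm.

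The exponent comes from cutting the network at $L$ levels of the potential. Each cut carries a bounded current. The uncut cells form a fraction $1/L$ of the table and carry a total of at most order $\sqrt{\kappa/L}$. The two contributions balance at $L\approx\kappa^{1/3}$. Details are in Appendix A.3.

The lower rates do not require extreme variance components. Repeating every row and column many times has the same effect on (5) as increasing the $\lambda_S$. They therefore occur in large tables with $\sigma_\gamma^2=0$ and any fixed positive $\sigma_\alpha^2,\sigma_\beta^2,\sigma_e^2$.

### 3.3. More than two factors

For a factorial model, let $N^*$ be the maximum of $N(\mathcal F)$ over all nonempty $\mathcal F\subseteq\mathcal S$. This integer depends only on which terms are in the model.

**Theorem 4.** *If $\Delta\le1/N^*$, then $c_x>0$ and $c_x\ge1-N^*\Delta$ in every cell, for all numbers of levels and all variance components. Conversely, for any integers $m_L<m_U$ with $\Delta>1/N^*$, there are a design with cell sizes $m_L$ and $m_U$, and positive variance components, for which some $c_x<0$.*

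**Corollary 5.** *The threshold $1/N^*$ takes the following values.*

| Random terms | Threshold for $\Delta$ |
|---|---|
| Nested ($\mathcal S$ is a chain) | $1$ (no restriction) |
| $d$ crossed main effects | $1/d$ |
| Main effects and all two-factor interactions, $d\ge3$ | $1/(d-1)^2$ |
| Interactions of all orders | of exact order $\sqrt d\,3^{-d}$ |

For the full three-way model, positivity is thus guaranteed exactly when $m_U/m_L\le4/3$. A third factor also changes the growth rate.

**Theorem 6.** *Suppose that $\mathcal S$ contains three sets, none contained in another; three crossed main effects suffice. With suprema as in Theorem 3, there is an absolute constant $C>0$ such that*
$$C\sqrt\kappa\le\sup\Lambda\le\frac{\kappa+1}{2\sqrt\kappa},\qquad \sup\sigma_e^2\|\mathbf V^{-1}\|_\infty\ge\tfrac12C\sqrt\kappa .$$

These three results are proved in Appendices A.1, A.4 and A.5.

## 4. Numerical Results

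Both sign changes occur in small tables. The values below are exact and can be checked by multiplying by $\boldsymbol\Sigma$. We take $\sigma_\alpha^2=\sigma_\beta^2=\sigma_e^2=1$ and $\sigma_\gamma^2=0$.

*Case 1 (Weights).* In a $g\times g$ table, put $\kappa$ observations in each cell of the first row and first column, and one elsewhere. Then $c_{ij}\propto m_{ij}(b_i+b_j)$, where $b_1=\kappa+1-(g-1)(\kappa-2)$ and $b_i=g\kappa+1$ for $i\ge2$. The cell means receive the following weights.

| $\kappa$ | $g$ | Cell $(1,1)$ | Other cells of row or column 1 | Remaining cells |
|---|---|---|---|---|
| 2 | 6 | $6/491$ | $16/491$ | $13/491$ |
| 3 | 6 | $-3/742$ | $27/742$ | $19/742$ |
| 5 | 4 | $-5/148$ | $15/148$ | $7/148$ |

The negative weight falls on one of the best replicated cells. As $g\to\infty$, $c_{11}\to2-\kappa$.

*Case 2 (Sign pattern).* In a $5\times5$ table, let $m_{ij}=2$ if exactly one of $i,j$ is at most 2, and $m_{ij}=1$ otherwise. The column of $\boldsymbol\Sigma^{-1}$ for cell $(1,1)$, arranged as a table, is
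$$\frac1{873}\begin{pmatrix}677&-99&-160&-160&-160\\-99&-2&34&34&34\\-160&34&36&36&36\\-160&34&36&36&36\\-160&34&36&36&36\end{pmatrix}.$$
The $(2,2)$ entry has the opposite sign to the balanced case, although all GLS weights are positive by Theorem 1.

## 5. Discussion

For two factors, the boundary of mild unbalance in [3] is exactly the point beyond which GLS can extrapolate outside the data. Each additional main effect lowers this threshold, and high-order interactions lower it exponentially. Past the threshold, the worst extrapolation grows like $\kappa^{1/3}$ for two crossed factors and like $\kappa^{1/2}$ for more.

The thresholds and exponents are sharp, but we have not found the best constants in Theorems 3 and 6. For three or more factors we bound $\|\mathbf V^{-1}\|_\infty$ only from below. The converse statements concern given variance components, and the worst case with estimated components may be smaller. Designs with empty cells are not covered.

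## Appendix A: Proofs

Lemmas 2 and 3 are stated and proved in Appendix B.

### A.1. Proof of Theorems 1 and 4

Model (1) has $N^*=2$, so it suffices to prove Theorem 4. Put $\delta=1-r$, so that $0\le\delta\le\Delta$.

*Sufficiency.* Let $\mathbf D=\sum_S\lambda_S\mathbf E_S$. The $\mathbf E_S$ are commuting projections, so
$$(\mathbf I+\mathbf D)^{-1}=\int_0^\infty e^{-t}\prod_{S\in\mathcal S}\bigl\{e^{-t\lambda_S}\mathbf I+(1-e^{-t\lambda_S})(\mathbf I-\mathbf E_S)\bigr\}dt=\sum_{\mathcal F\subseteq\mathcal S}\pi_{\mathcal F}\prod_{S\in\mathcal F}(\mathbf I-\mathbf E_S). \tag{7}$$
Here the $\pi_{\mathcal F}$ are nonnegative and sum to one, and the empty family has weight $\pi_0>0$.

Equation (5) says $c=(\mathbf I+\mathbf D)^{-1}(\nu\mathbf 1+\delta c)$. For $T\in\mathcal S$, multiply by $\mathbf I-\mathbf E_T$, which annihilates constants. By (7),
$$c-\mathbf E_Tc=\sum_{\mathcal F}\pi_{\mathcal F}(\mathbf I-\mathbf P_{\mathcal F\cup\{T\}})(\delta c),$$
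that is,
$$rc=\mathbf E_Tc-\sum_{\mathcal F}\pi_{\mathcal F}\,\mathbf P_{\mathcal F\cup\{T\}}(\delta c). \tag{8}$$

Suppose for the moment that $c\ge0$. Fix a cell $x$, choose $T\in\mathcal S$ to maximize $(\mathbf E_Tc)_x$, and call the maximum $\eta$. Since $\emptyset\in\mathcal S$, we have $\eta\ge1$. For every $S\in\mathcal S$,
$$0\le\{\mathbf E_S(\delta c)\}_x\le\Delta\eta .$$
Only sets in $\mathcal S$ occur in the expansion of $\mathbf P_{\mathcal F\cup\{T\}}$, because $\mathcal S$ is closed under intersection. Hence (8) gives
$$c_x\ge r_xc_x\ge\eta\sum_{\mathcal F}\pi_{\mathcal F}\{1-\Delta N(\mathcal F\cup\{T\})\}\ge\max\{1-N^*\Delta,\ \pi_0(1-\Delta)\}>0. \tag{9}$$

To remove the supposition, replace $\delta$ by $s\delta$ for $s\in[0,1]$. The solution of (5) is continuous in $s$ and equals $\mathbf 1$ at $s=0$. By (9), its smallest entry can never equal zero. It is therefore positive at $s=1$, where (9) then applies.

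*Necessity.* Now $N^*>1$. Choose $\mathcal F$ with $N(\mathcal F)=N^*$, and write $a=a_{\mathcal F}$. Removing $\emptyset$ from $\mathcal F$ does not change $\mathbf P_{\mathcal F}$, so assume $\emptyset\notin\mathcal F$. Give each factor $q$ levels, and let $A(x)=\{i:x_i=1\}$. Take the two-size design in which $x$ is large exactly when $a(A(x))>0$.

Let $c^\infty$ be the limit in Lemma 2(b), and suppose $c^\infty\ge0$. Whenever $a(T)\ne0$, we have $\mathbf E_Tc^\infty=\mathbf 1$. Therefore
$$rc^\infty=\sum_Ta(T)\,\mathbf E_T(rc^\infty)=\mathbf 1-\sum_Ta(T)\,\mathbf E_T(\delta c^\infty). \tag{10}$$
The first equality gives $c^\infty\le\kappa N^*$.

Let $o=(1,\dots,1)$. Among the cells agreeing with $o$ on $T$, a fraction at most $d/q$ has $A(x)\ne T$. So, when $a(T)\ne0$, the value $\{\mathbf E_T(\delta c^\infty)\}_o$ is within $\kappa N^*d/q$ of $\Delta1_{\{a(T)>0\}}$. By (10),
$$r_oc_o^\infty=1-N^*\Delta+O(1/q),$$
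which is negative for large $q$, a contradiction. Thus $c^\infty$ has a negative entry for large $q$. The same holds for $c$ when the $\lambda_S$, $S\in\mathcal F$, are large. By continuity it still holds when the zero variance components are made slightly positive. ∎

### A.2. Proof of Theorem 2

By (4), entries of $\mathbf V^{-1}$ between different cells have the signs of the corresponding entries of $\boldsymbol\Sigma^{-1}$. Take one cell to be $(1,1)$. By Lemma 1(a), the sign for cell $(i,j)$ is that of $u_{ij}=\phi_i-\psi_j$. Part (a) now follows from Lemma 1(b).

*Part (b).* When $w\equiv1$, formula (7) shows that the entries in question equal $\pi_{\{\{1\},\{2\}\}}/(gh)>0$. Move $w$ linearly from this point to its actual value. By continuity, it suffices to show that if $u_{ij}\ge0$ for all $i,j\ge2$, then all these inequalities are strict.

Let $\bar\phi$ and $\bar\psi$ be averages over indices at least 2. Put $u_i=\phi_i-\bar\psi\ge0$ for $i\ge2$, and $\bar u=\bar\phi-\bar\psi\ge0$. We first claim that
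$$\bar\psi\le(\kappa-1)\bar u. \tag{11}$$
This is clear if $\bar\psi\le0$, so suppose $\bar\psi>0$. Since $\psi_1>0$, the hub equation in (6) gives $(g-1)\bar\phi<-\phi_1$. Summing the column equations over $j\ge2$ gives
$$\sum_{j\ge2}w_{1j}(\psi_j-\phi_1)<\sum_{i,j\ge2}w_{ij}u_{ij}.$$
All summands are nonnegative, so $\bar\psi-\phi_1<\kappa(g-1)\bar u$. Together these inequalities give $\bar\phi<\kappa\bar u$, which implies (11).

Let $p=\psi_1-\bar\psi>0$. For $i\ge2$, the row equation in (6) reads
$$w_{i1}p=\tau\bar\psi+(\tau+w_{i1})u_i+\sum_{j\ge2}w_{ij}u_{ij}.$$
Since $\sum_{j\ge2}u_{ij}=(h-1)u_i$, we obtain
$$\kappa p\ge\tau\bar\psi+(\tau+h)u_i,\qquad p\le\tau\bar\psi+(\tau+\kappa h)u_i. \tag{12}$$
If $\bar u=0$, then (11) and the second inequality give $p\le0$. Hence $\bar u>0$.

Average the first inequality in (12) over $i$, combine it with the second, and use (11):
$$\kappa(\tau+\kappa h)u_i\ge(\tau+h)\bar u-(\kappa-1)\tau\bar\psi\ge\{h+\kappa(2-\kappa)\tau\}\bar u .$$
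For $\kappa\le\sqrt2$ we have $\kappa^2\le2$ and $2-\kappa>1/2$, so $u_i>\bar u/2$. Interchanging rows and columns and negating the potentials gives $\bar\phi-\psi_j>\bar u/2$ for $j\ge2$. Therefore
$$u_{ij}=u_i+(\bar\phi-\psi_j)-\bar u>0.$$

*Part (c).* Take $g=h=q+2$ and $\tau=\tau'$. Use the two-size design in which $(i,j)$ is large when exactly one of $i,j$ is at most 2. By symmetry, $\psi_j=-\phi_j$ and $\phi_3=\dots=\phi_g$. The equations for rows 2 and 3 are
$$(3+\tau+q\kappa)\phi_2+q\kappa\phi_3=\psi_1,\qquad \kappa\phi_2+(2\kappa+2q+\tau)\phi_3=\kappa\psi_1 .$$
The determinant and $\psi_1$ are positive. So $u_{22}=2\phi_2$ has the sign of $2\kappa+\tau-q(\kappa^2-2)$, which is negative for large $q$. ∎

### A.3. Proof of Theorem 3

For the upper bounds we may assume $\sigma_\alpha^2,\sigma_\beta^2>0$, by continuity.

*Upper bound for $\Lambda$.* Let $c_{i\cdot}$ and $c_{\cdot j}$ be the row and column averages of $c$. In this step put
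$$\phi_i=\nu-\lambda_{\{1\}}c_{i\cdot},\qquad \psi_j=\lambda_{\{2\}}c_{\cdot j},$$
so that (5) becomes $c_{ij}=w_{ij}(\phi_i-\psi_j)$.

Consider the smallest of all the $\phi_i$ and $\psi_j$. If it is $\phi_i$, then $c_{i\cdot}\le0$, so $\phi_i\ge\nu>0$. If it is $\psi_j$, then $c_{\cdot j}\ge0$, so $\psi_j\ge0$. In either case all $\psi_j$ are nonnegative, and hence so are all $c_{\cdot j}$.

Fix an integer $L\ge1$. Repeating each row $L$ times, with the $\lambda_S$ unchanged, preserves (5) and $\Lambda$. We may therefore assume that $L$ divides $g$. Order the rows by decreasing $\phi_i$, that is, by increasing $c_{i\cdot}$. For $1\le l<L$, let $A_l$ consist of the first $lg/L$ rows, and let $B_l=\{j:\psi_j\ge\min_{i\in A_l}\phi_i\}$.

Then $c\ge0$ on $A_l\times B_l^c$ and $c\le0$ on $A_l^c\times B_l$. Together these two sets contribute to $\Lambda$ exactly
$$\langle c\,(1_{\{i\in A_l\}}-1_{\{j\in B_l\}})\rangle\le\frac1g\sum_{i\in A_l}c_{i\cdot}\le\frac lL .$$
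The sets $B_l$ increase with $l$. So in each column, the cells not counted for any $l$ form exactly one block of $g/L$ rows, and overall they make up a fraction $1/L$ of the table. The Cauchy–Schwarz inequality and Lemma 2(a) give
$$\Lambda\le\frac{L-1}2+\frac K{\sqrt L},\qquad K=\frac{\kappa+1}{2\sqrt\kappa}.$$

If $\kappa\ge12$, take $L=\lceil K^{2/3}\rceil$. Then
$$\Lambda^3\le\tfrac{27}8K^2=\tfrac{27}{32}(1+1/\kappa)^2\kappa\le\kappa .$$
If $\kappa<12$, take $L=1$ and put $s=\log\kappa<8/3$. Then
$$\Lambda\le\cosh(s/2)\le e^{s^2/8}\le e^{s/3}=\kappa^{1/3}.$$

*Upper bound for $\|\mathbf V^{-1}\|_\infty$.* Consider an observation in cell $(1,1)$. The first term of (4) contributes at most $2/\sigma_e^2$ to its absolute row sum. By Lemmas 1 and 3, the second contributes
$$\frac1{m_{11}}\sum_{i,j}|(\boldsymbol\Sigma^{-1})_{ij,11}|\le\frac{w_{11}}{m_{11}}(1+15\kappa^{1/3})\le\frac{1+15\kappa^{1/3}}{\sigma_e^2}.$$
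The total is at most $18\kappa^{1/3}/\sigma_e^2$, and the same argument applies to every cell.

*Lower bounds.* Both suprema are at least 1, as $\mathbf V=\sigma_e^2\mathbf I$ shows, so assume $\kappa\ge64$. Let $L=\lfloor\kappa^{1/3}/2\rfloor\ge2$ and $g=h=2L$. Take the two-size design with large cells
$$(i,i)\ \ (i\le L),\qquad(i,i+1)\ \ (i<L),\qquad(i,1)\ \ (i>L),\qquad(L,j)\ \ (j>L).$$
As edges between rows and columns, these cells form a spanning tree of diameter $2L+1$. There are $(2L-1)^2$ small cells.

Apply Lemma 2(b) with $\mathcal F=\{\{1\},\{2\}\}$, and put $f=c^\infty/G$ and $\Lambda_\infty=\sum_{i,j}|f_{ij}|$. All row and column sums of $f$ equal $1/(2L)$, and $f_{ij}=w_{ij}(\phi_i-\psi_j)$ for some $\phi,\psi$. Adding potential differences along the tree shows that $|f_{ij}|\le\Lambda_\infty/\kappa$ in each small cell.

Deleting a tree edge splits the vertices into two parts. The net flow of $f$ between them is the excess of rows over columns in one part, divided by $2L$. Its absolute value is $(L-1)/(2L)$ for an edge $(i,i)$, is $1/2$ for an edge $(i,i+1)$, and is $1/(2L)$ for each of the other $2L$ edges. These values sum to $L$.

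Each large cell crosses one of these splits, and each small cell crosses at most $2L+1$. Hence
$$L\le\Lambda_\infty+(2L+1)(2L-1)^2\Lambda_\infty/\kappa\le\Lambda_\infty(1+8L^3/\kappa).$$
Since $t=2L/\kappa^{1/3}$ lies in $[2/3,1]$,
$$\Lambda_\infty\ge\frac{t}{2(1+t^3)}\,\kappa^{1/3}\ge\tfrac14\kappa^{1/3}.$$
Finally, Lemma 2(c) gives $\sup\sigma_e^2\|\mathbf V^{-1}\|_\infty\ge\max(1,\Lambda_\infty-1)\ge\Lambda_\infty/2$. ∎

### A.4. Proof of Corollary 5

For a chain, $\mathbf P_{\mathcal F}$ is a single $\mathbf E_S$, so $N^*=1$. For $j$ main effects, $\mathbf P_{\mathcal F}$ is the sum of their $\mathbf E_{\{i\}}$ minus $(j-1)\mathbf E_\emptyset$, so $N^*=d$.

In general, let $\chi(W)$ indicate that $W$ is contained in a member of $\mathcal F$. Applying (2) to a product of contrasts in the factors of $W$ gives $\sum_{T\supseteq W}a_{\mathcal F}(T)=\chi(W)$. By Möbius inversion,
$$a_{\mathcal F}(T)=\sum_{W\supseteq T}(-1)^{|W\setminus T|}\chi(W). \tag{13}$$

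If all terms have order at most two, $\mathcal F$ defines a graph on the factors that it involves. Suppose this graph has $e$ edges and $p$ vertices, of which $p_0$ are isolated. By (13), the coefficient is $1$ for an edge, one minus the degree for a vertex, and $1-p+e$ for $\emptyset$. Thus
$$N(\mathcal F)=\max\{e+p_0,\ 2e-(p-p_0)+1\}.$$
Since $e\le\binom{p-p_0}2$, both expressions are at most $(d-1)^2$ when $d\ge3$. The complete graph attains this value.

For interactions of all orders, use $2N(\mathcal F)-1=\sum_T|a_{\mathcal F}(T)|$, and let $j=d-|T|$. The supersets of $T$ can be partitioned into $\binom j{\lfloor j/2\rfloor}\le2^j/\sqrt{j+1}$ chains, each growing one element at a time [11]. Because $\chi$ is monotone, each chain contributes at most 1 in absolute value to (13). For $J\sim\mathrm{Bin}(d,2/3)$, this gives
$$\sum_T|a_{\mathcal F}(T)|\le3^d\,\mathbb E(J+1)^{-1/2}\le3^d\Bigl\{\frac3{2(d+1)}\Bigr\}^{1/2}.$$

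Conversely, let $t=\lceil d/3\rceil$, and let $\mathcal F$ consist of all sets of size $d-t$. For $j\ge t$, (13) gives $|a_{\mathcal F}(T)|=\binom{j-1}{t-1}\ge\frac13\binom jt$. The sum over $T$ is at least $\frac13\binom dt2^{d-t}$, which has order $3^d/\sqrt d$ by Stirling's formula. ∎

### A.5. Proof of Theorem 6

The upper bound is Lemma 2(a). For the lower bound we construct a design in which the margins force a flow to double repeatedly. Doubling is a familiar device for three-way tables [12]; the additional point here is to control the mean square of the resulting table.

*A signed table.* Fix $L\ge2$. Let $p_l=1/\{(l+1)(l+2)\}$ for $0\le l\le L-2$, and $p_{L-1}=1/L$. Then $\sum_lp_l=1$ and $p_l\ge(l+2)^{-2}$. Write $[\,\cdot\,]$ for a unit point mass, and define measures on $\mathbb Z^3$ by
$$\omega=\tfrac12[0,0,0]+\tfrac14\sum_{l<L}p_l\bigl([2^l,2^l,0]+[2^l,0,2^l]\bigr),\qquad \omega_0=[1,0,0]-[0,0,0],$$
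$$\omega_l=[2b,b,b]-[b,b,0]-[b,0,b]+[0,0,0],\qquad b=2^{l-1},\quad 1\le l\le L.$$
Put $\omega^*=\omega+\frac14\sum_{l=0}^L2^{L-l}\omega_l$.

The second and third margins of each $\omega_l$ vanish. The first margin of $\sum_l2^{L-l}\omega_l$ telescopes to $[2^L]-[0]$. The margins of $\omega^*$ are therefore the probability distributions
$$\rho_1=\tfrac14[0]+\tfrac14[2^L]+\tfrac12\sum_{l<L}p_l[2^l],\qquad \rho_2=\rho_3=\tfrac34[0]+\tfrac14\sum_{l<L}p_l[2^l].$$

Let $\rho=\rho_1\otimes\rho_2\otimes\rho_3$. In $L^2(\rho)$, the density of $\omega$ has squared norm $16/9+4L/3\le4^L$. Each point in the support of $\omega_l$ has $\rho$-mass at least $(l+2)^{-6}/32$, so the density of $\omega_l$ has norm at most $12(l+2)^3$. Since $\sum_{l\ge0}2^{-l}(l+2)^3=102$,
$$\|d\omega^*/d\rho\|_{L^2(\rho)}\le307\cdot2^L. \tag{14}$$

*The design.* Let $\mathcal F=\{S_1,S_2,S_3\}$ consist of the three given sets. The $\rho_s$ have rational masses, so for some $q$ there are maps $\ell_s:\mathbb Z_q\to\mathbb Z$ carrying the uniform distribution to $\rho_s$. Let every factor have levels $x_i=(x_{i1},x_{i2},x_{i3})\in\mathbb Z_q^3$, and put
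$$\xi_s(x)=\ell_s\Bigl(\sum_{i\in S_s}x_{is}\Bigr),\qquad s=1,2,3.$$
For a uniformly chosen cell, $\xi=(\xi_1,\xi_2,\xi_3)$ has law $\rho$. Given $x_{S_s}$, the coordinate $\xi_s$ is fixed. The other two keep their joint law, because neither of the other sets is contained in $S_s$. Hence $c^*=(d\omega^*/d\rho)(\xi)$ satisfies $\mathbf E_{S_s}c^*=\mathbf 1$ for each $s$.

Let $v=\xi_1-\xi_2-\xi_3$, so that $|v|\le2^L$ and $\langle v\rangle=2^L/4$. Take the two-size design whose large cells are those with $v\in\{0,1\}$. Then $c^*$ vanishes on the small cells.

*The bound.* By the minimizing property in Lemma 2(b), $\langle r(c^\infty)^2\rangle\le\|c^*\|_2^2/\kappa$. Since $r=1$ on small cells, (14) shows that they contribute at most $307\cdot2^L/\sqrt\kappa$ to $\|c^\infty\|_1$. Also $v$ is a sum of functions of the $x_{S_s}$, so $\langle vc^\infty\rangle=\langle v\rangle$. Splitting this average into large and small cells gives
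$$\tfrac142^L\le\|c^\infty\|_1+307\cdot4^L/\sqrt\kappa .$$

If $\sqrt\kappa\ge10^4$, take the largest $L$ with $2^L\le\sqrt\kappa/2500$. Then $\|c^\infty\|_1\ge2^L/8\ge C\sqrt\kappa$ with $C=1/40000$. For smaller $\kappa$, the bound $\Lambda\ge1$ suffices. The statement about $\mathbf V^{-1}$ follows from Lemma 2(c), as in Appendix A.3. ∎

## Appendix B: Lemmas

### B.1. Proof of Lemma 1

(a) By (6), the table $z_{ij}=1_{\{i=j=1\}}+f_{ij}$ has row sums $-\tau\phi_i$ and column sums $\tau'\psi_j$. Hence $(\boldsymbol\Sigma z)_{ij}=r_{ij}z_{ij}-\phi_i+\psi_j=r_{11}1_{\{i=j=1\}}$.

(b) At a vertex other than the two terminals, the potential equals the conductance-weighted average over its neighbours. At row 1 it is strictly below that average, so row 1 is not a maximum. The nonterminal vertices are connected through the hub, which is adjacent to row 1. A maximum at any of them would therefore spread to row 1. So column 1 is the only maximum. Similarly, row 1 is the only minimum.

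(c) Suppose $t$ is not the potential of a vertex. The vertices with potential above $t$ have net outflow at most 1, and every edge leaving this set carries current outwards. So the sum is at most 1. For arbitrary $t$, each counted cell with $f_{ij}\ne0$ is also counted at $t+\varepsilon$ or $t-\varepsilon$, for small $\varepsilon>0$. ∎

### B.2. A lemma for the weights

Part (a) below is a form of Kantorovich's inequality. The limit in part (b) is the Deming–Stephan adjustment [4] to uniform margins.

**Lemma 2.**

(a) *In every factorial model, $\Lambda\le\|c\|_2\le K=(\kappa+1)/(2\sqrt\kappa)$.*

(b) *Fix the design, $\sigma_\gamma^2$, $\sigma_e^2$ and a nonempty $\mathcal F\subseteq\mathcal S\setminus\{\emptyset\}$. Let $\lambda_S\to\infty$ for $S\in\mathcal F$, with all other $\lambda_S=0$. Then $c$ converges to the unique minimizer $c^\infty$ of $\langle rv^2\rangle$ subject to $\mathbf E_Sv=\mathbf 1$ for all $S\in\mathcal F$. Moreover, $rc^\infty=\mathbf P_{\mathcal F}(rc^\infty)$.*

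(c) *In the same limit, $\liminf\sigma_e^2\|\mathbf V^{-1}\|_\infty\ge\|c^\infty\|_1-1$.*

*Proof.* Multiplying (5) by $c-1$ and averaging gives
$$\langle rc(1-c)\rangle=\sum_S\lambda_S\|\mathbf E_Sc-\mathbf 1\|_2^2\ge0. \tag{15}$$

(a) The expression $K^2-(\kappa+1)rt(1-t)-t^2$ is affine in $r$. It equals $\kappa\{t-(\kappa+1)/(2\kappa)\}^2$ at $r=1$, and $\kappa^{-1}\{t-(\kappa+1)/2\}^2$ at $r=1/\kappa$. It is therefore nonnegative in between. Put $t=c_x$ and $r=r_x$, average over cells, and use (15).

(b) By (a), $c$ stays bounded; let $c'$ be a limit point. The left side of (15) is at most $1/4$, so $c'$ satisfies the constraints. By (5), $\prod_{S\in\mathcal F}(\mathbf I-\mathbf E_S)$ annihilates $rc$, so $rc'=\mathbf P_{\mathcal F}(rc')$. Any feasible $v$ has $\mathbf P_{\mathcal F}(v-c')=0$, and hence $\langle rc'(v-c')\rangle=0$. Thus
$$\langle rv^2\rangle=\langle rc'^2\rangle+\langle r(v-c')^2\rangle,$$
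and $c'$ is the unique minimizer.

(c) The probability vector $\mathbf b=\mathbf Z\mathbf M^{-1}\mathbf 1/G$ satisfies $\mathbf V\mathbf b=\sigma_e^2\mathbf b+(\lambda/G)\mathbf 1$, where $\lambda=\sigma_\gamma^2+\sum_S\lambda_S$. By (4), $\mathbf V^{-1}\mathbf 1=\mathbf Z\mathbf M^{-1}c/\nu$. Therefore
$$\frac{\lambda}{\nu G}\,\mathbf Z\mathbf M^{-1}c=\mathbf b-\sigma_e^2\mathbf V^{-1}\mathbf b .$$
Summing absolute values and using the symmetry of $\mathbf V^{-1}$ gives $(\lambda/\nu)\Lambda\le1+\sigma_e^2\|\mathbf V^{-1}\|_\infty$. Averaging (5) gives $\nu=\langle rc\rangle+\sum_S\lambda_S$, so $\lambda/\nu\to1$. ∎

### B.3. A lemma for Theorem 3

**Lemma 3.** *Let $f_{ij}=w_{ij}(\phi_i-\psi_j)$ with $1\le w_{ij}\le\kappa$, and suppose that the conclusion of Lemma 1(c) holds. Then $\sum_{i,j}|f_{ij}|\le15\kappa^{1/3}$.*

*Proof.* Choose a row $I$ and a column $J$ independently and uniformly. Put $X=gh\phi_I$, $Y=gh\psi_J$ and $W=w_{IJ}$. Then $\sum|f_{ij}|=\mathbb E(W|X-Y|)$, and for every $t$,
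$$\mathbb E\bigl(W|X-Y|;\ \min(X,Y)\le t\le\max(X,Y)\bigr)\le2. \tag{16}$$

Let $t$ be a median of $X$. Given $Y$, the event in (16) has probability at least $1/2$, and on it $|X-Y|\ge|Y-t|$. Since $W\ge1$, we get $\mathbb E|Y-t|\le4$. Likewise $\mathbb E|X-t'|\le4$ for a median $t'$ of $Y$. A median minimizes mean absolute deviation, so $\mathbb E|X-t|\le4$ as well.

Let $\xi$ have the equal mixture of the laws of $X$ and $Y$. Shift all potentials so that 0 is a median of $\xi$. Then $\mathbb E|\xi|\le4$.

Fix an integer $L\ge1$ and put $s_l=l^2/(2L^2)$. Choose $t_1\ge\dots\ge t_L=0$ with
$$\Pr(\xi>t_l)\le s_l\le\Pr(\xi\ge t_l).$$
Let $B_1=(t_1,\infty)$ and $B_l=(t_l,t_{l-1})$ for $l\ge2$. We claim that
$$\mathbb E(|X-Y|;\ X,Y\in B_l)\le\frac9{2L^2}\int_{B_l}\Pr(\xi>t)\,dt. \tag{17}$$

For $l\ge2$ with $B_l$ nonempty, independence and the arithmetic–geometric mean inequality give
$$\Pr(X,Y\in B_l)\le\Pr(\xi\in B_l)^2\le(s_l-s_{l-1})^2\le\frac{9s_{l-1}}{2L^2}.$$
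Here $|X-Y|$ is at most the length of $B_l$, and $\Pr(\xi>t)\ge s_{l-1}$ on $B_l$, so (17) follows. For $l=1$, each of $X$ and $Y$ lies in $B_1$ with probability at most $L^{-2}$, and there $|X-Y|\le(X-t_1)+(Y-t_1)$. The left side of (17) is therefore at most $2L^{-2}\mathbb E(\xi-t_1)_+$, which proves the claim.

Repeat the construction on the negative half-line. This gives at most $2L-1$ cut points in all. Either $X$ and $Y$ lie in the same open interval, or the closed interval between them contains a cut point. By (16) and (17),
$$\mathbb E(W|X-Y|)\le2(2L-1)+\frac{9\kappa}{2L^2}\mathbb E|\xi|\le4L-2+\frac{18\kappa}{L^2}.$$
With $L=\lceil(9\kappa)^{1/3}\rceil$, this is at most $6(9\kappa)^{1/3}+2\le15\kappa^{1/3}$. ∎
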